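# A LEAST SQUARES PROOF OF THE KNIGHT–RUIZ CONSISTENCY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Newton's method is used to balance a matrix, the linear system at each step may be singular. Knight and Ruiz showed that it is nevertheless consistent, provided that the matrix is symmetric, nonnegative and has support, and that the current iterate is positive. We give a short proof of this theorem under the same hypotheses. A positive diagonal of the matrix supplies the data for a linear least squares problem whose normal equations are the Newton system. No information about the null space is needed.

**Key words.** Matrix balancing, Newton's method, doubly stochastic matrix, least squares.

**AMS subject classifications.** 15A06, 15B51, 65H10.

## 1. Introduction.

To balance a nonnegative matrix $A\in\mathbb{R}^{n\times n}$ is to rescale its rows and columns so that each sums to one. The traditional tool is the alternating normalisation studied by Sinkhorn and Knopp [10], which can be very slow. Knight and Ruiz [7] proposed an inexact Newton method, with conjugate gradients as the inner iteration. Their linear systems can be singular, and are always so in their treatment of nonsymmetric matrices. The method therefore rests on their theorem [7, Theorem 3.5] that, at a positive iterate, the system is consistent whenever $A$ is symmetric and has support.¹

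The aim of this paper is to prove that theorem as simply as we can. First we write the Newton step in components (§2). Next we exhibit a sum of squares whose minimisers solve it, which proves the theorem (§3). Finally we recover the accompanying results of [7, §3] on eigenvalues and nonsingularity (§4). We are concerned only with these linear systems, and make no claims about convergence of the iteration.

The proof in [7] proceeds by determining the null space. The matrix is split by induction into irreducible blocks, and theorems of Taussky [11] and Kolotilina [8] describe the null vectors of a singular block. Their positive and negative components are then counted, and a solution is assembled from the resulting orthogonality relation.²

Other authors have studied the same null spaces. Chen and Toledo [3] characterise them for all symmetric diagonally dominant matrices. Brauer et al. [1, Lemma 2.1] give the shortest argument we have found in the scaling literature. They read off the null space by writing the quadratic form of the Jacobian as a sum of squares, but treat only the two-sided scaling of a strictly positive matrix. The same structure appears in [4, §4.1] and, in factored form, in [12, §2.3]. For the signless Laplacian of a connected unweighted graph, [2, Lemma 2.2] records when the null space is orthogonal to the vector of ones. These ideas can be adapted to shorten the proof in [7]. One must then still derive conditions on the null vectors, check them against the righthand side, and pass from the null space to the range. We replace these stages by a single differentiation.

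The link with least squares is itself an old one. Deming and Stephan [5] met linear equations of the same form when adjusting a table to given margins, and Deville and Särndal [6] relate such adjustments to the first step of Newton's method. Our sum of squares is an instance of the iteratively reweighted least squares formulation for log-linear models [9]. What we add is the observation that taking a permutation matrix as the observed table proves the consistency theorem. We have not seen the theorem proved in this way.

¹ $A\ge0$ has *support* if it has a positive diagonal, that is, a permutation $\sigma$ with $a_{i\sigma(i)}>0$ for all $i$.

² In the version of [7] that we have used, the count (Lemma 3.4) follows one cycle of nonzeros through all the indices of a block. Such a cycle need not exist, as the adjacency matrix of a path on four vertices shows. The count is easily repaired by treating each cycle of $\sigma$ separately.

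## 2. Newton's method.

We follow [7] in writing $\mathcal{D}(x)=\operatorname{diag}(x)$ and $e=(1,\dots,1)^T$. A symmetric matrix $A\geq 0$ is balanced by a positive solution of $\mathcal{D}(x)Ax=e$. Linearising at $y>0$, we find that the next Newton iterate $z$ should satisfy

$$\mathcal{D}(y)Az+\mathcal{D}(Ay)z=\mathcal{D}(y)Ay+e,$$

or equivalently

$$\mathcal{A}z=Ay+\mathcal{D}(y)^{-1}e,\qquad \mathcal{A}=A+\mathcal{D}(Ay)\mathcal{D}(y)^{-1}. \tag{2.1}$$

As in [7, §5], it is convenient to measure everything relative to $y$. Put

$$b_{ij}=y_ia_{ij}y_j,\qquad u_i=z_i/y_i .$$

Whether or not $A$ is symmetric,

$$y_k(\mathcal{A}z)_k=\sum_j b_{kj}(u_k+u_j), \tag{2.2}$$

while $y_k$ times the $k$th component of the righthand side of (2.1) is $\sum_jb_{kj}+1$. Hence (2.1) is equivalent to

$$\sum_j b_{kj}(u_k+u_j-1)=1,\qquad k=1,\dots,n. \tag{2.3}$$

## 3. Consistency of the Newton step.

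We use one standard fact: every linear least squares problem $\min_u\|Cu-d\|_2^2$ has a solution, whatever the rank of $C$. Indeed, it suffices to choose $u$ so that $Cu$ is the orthogonal projection of $d$ onto the range of $C$.

THEOREM 3.1 (Knight and Ruiz). *Let $A\in\mathbb{R}^{n\times n}$ be symmetric and nonnegative, and let $y>0$. If $A$ has support then (2.1) has a solution.*

*Proof.* Choose a permutation $\sigma$ with $b_{i\sigma(i)}>0$ for all $i$. Set $t_{ij}=1/b_{ij}$ if $j=\sigma(i)$ and $t_{ij}=0$ otherwise. Then $(b_{ij}t_{ij})$ is a permutation matrix, so its rows and columns sum to one. As $b_{ij}\ge0$, minimising

$$\phi(u)=\sum_{i,j}b_{ij}\,(u_i+u_j-1-t_{ij})^2$$

over $\mathbb{R}^n$ is a linear least squares problem. At a minimiser, for every $k$,

$$
\begin{aligned}
0=\frac12\frac{\partial\phi}{\partial u_k}
&=\sum_j b_{kj}(u_k+u_j-1-t_{kj})+\sum_i b_{ik}(u_i+u_k-1-t_{ik})\\
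&=2\sum_j b_{kj}(u_k+u_j-1)-2,
\end{aligned}
$$

since $b_{ik}=b_{ki}$. This is (2.3). □

Note that the term $i=j=k$ of $\phi$ contains $u_k$ twice and so contributes to both sums. Entries on the main diagonal therefore need no separate treatment, and neither do reducible matrices.

A nonsymmetric $A\ge 0$ is handled in [7] by applying Newton's method to

$$S=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.$$

If $\sigma$ gives a positive diagonal of $A$, then exchanging $i$ with $n+\sigma(i)$ for each $i$ gives one of $S$, so Theorem 3.1 applies. We cannot simply drop symmetry from the theorem. For $A=\left[\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right]$ and $y=e$, the system (2.1) reads $z_1+z_2=2$, $2z_1+2z_2=3$.

The proof used very little about the permutation matrix, and this lets us say exactly when the Newton step exists.

THEOREM 3.2. *Let $A\in\mathbb{R}^{n\times n}$ be symmetric and nonnegative, and let $y>0$. Then (2.1) has a solution if and only if there is a real matrix $X$ such that $Xe=X^Te=e$ and $x_{ij}=0$ whenever $a_{ij}=0$.*

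*Proof.* Given $X$, set $t_{ij}=x_{ij}/b_{ij}$ if $b_{ij}>0$ and $t_{ij}=0$ otherwise. Then $(b_{ij}t_{ij})=X$ has unit row and column sums, and the calculation above is unchanged. Conversely, if $u$ solves (2.3) then $x_{ij}=b_{ij}(u_i+u_j-1)$ defines a symmetric matrix with the required zeros and unit row sums. □

In particular, for symmetric nonnegative matrices consistency depends only on the pattern of $A$, and not on the choice of $y>0$. Since $X$ may have negative entries, the condition is weaker than support. For example, take

$$A=\begin{bmatrix}1&1&1\\1&0&0\\1&0&0\end{bmatrix},\qquad X=\begin{bmatrix}-1&1&1\\1&0&0\\1&0&0\end{bmatrix}.$$

Here $A$ has no positive diagonal, yet (2.1) is consistent for every $y>0$.

## 4. Properties of $\mathcal{A}$.

The conjugate gradient method calls for semidefiniteness as well as consistency. If $A$ is symmetric and nonnegative, multiplying (2.2) by $u_k$ and summing gives the familiar identity (compare [1, 4])

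$$z^T\mathcal{A}z=\frac12\sum_{i,j}b_{ij}(u_i+u_j)^2\ge0 .$$

Knight and Ruiz also give two results that do not assume symmetry [7, Theorems 3.1 and 3.2], the second of which they deduce from their null space lemma. Neither was needed in §3. We include them to show that the lemma can be dispensed with here, too. The argument for the first is their use of Gershgorin's theorem, written out.

THEOREM 4.1. *Let $A\in\mathbb{R}^{n\times n}$ be nonnegative and let $y>0$. Then every eigenvalue of $\mathcal{A}$ has nonnegative real part. If, in addition, $A$ is fully indecomposable, then zero is not an eigenvalue of $\mathcal{A}$.*

Here *fully indecomposable* means that $A$ has no $p\times q$ zero submatrix with $p,q\ge1$ and $p+q\ge n$. (For $n=1$ this is the usual convention that $A\neq0$.)

*Proof.* Let $\mathcal{A}z=\lambda z$ with $z\ne0$, and scale $z$ so that $u_k=1=\max_j|u_j|$ for some $k$. By (2.2),

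$$\lambda y_k^2=\sum_jb_{kj}(1+u_j), \tag{4.1}$$

and each term on the right has nonnegative real part.

If $\lambda=0$ we may take $u$ to be real. Let $I=\{i:u_i=1\}$ and $J=\{j:u_j=-1\}$. Changing the sign of $u$ if necessary, we have $|I|\ge|J|$, and $I$ is not empty. Now (4.1) holds for every $k\in I$ and its terms are nonnegative, so $a_{kj}=0$ for $k\in I$ and $j\notin J$. This is a nonempty zero submatrix with $|I|+(n-|J|)\ge n$, so $A$ is not fully indecomposable. □

## 5. Conclusions.

For a symmetric nonnegative matrix with support, the Newton system at a positive iterate is, after a diagonal scaling, a set of normal equations. Its consistency follows without block decompositions, singularity criteria or any examination of null vectors. The solution need not be positive, so a safeguard such as the box constraint of [7] is still required in practice.
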